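# Sampling schemes of near-optimal cost for global stochastic optimization with common random numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function evaluations are needed to find an $\varepsilon$-optimal point of an expected value with confidence $1-\delta$. Scenarios may be reused at will, but are seen only through function values. The objective lies in a known compact convex class, and given $m$-point finite differences have bounded means and variances. For each objective, a convex design problem defines a number $V$. One method, which evaluates each scenario at most $m$ times, has expected cost $O(V\log(1/\delta))$ as $\delta\to0$. If the objective lies in the inner half of a symmetric class, there is an admissible Gaussian noise under which every method of accuracy $\varepsilon/5$ costs at least $V\log(1/(4\delta))$. For sample functions that are smooth in mean square, the leading coefficients differ by a factor of 14 in every dimension. On a box of fixed dimension we also give an explicit formula for the cost. It is accurate up to powers of $\log(1/\varepsilon)$, for all $\delta\le1/8$ and for every objective and noise law that satisfy the smoothness bounds with a factor of two to spare, unless the cost is itself polylogarithmic.

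*Keywords:* Sampling scheme; Common random numbers; Global optimization; Optimal design; Lower bounds

## 1. Introduction

Let $X$ be a compact metric space, such as a box in $\mathbb R^p$ or a finite set of candidates. We wish to solve

$$\min_{x\in X}\ \{F(x):=\mathbb E[f(x,\xi)]\}.\tag{1}$$

Independent scenarios $\xi_1,\xi_2,\dots$ are available through their labels only. At each step a possibly randomized method chooses a point $x$ and a label $i$, new or old, and observes $f(x,\xi_i)$. Its cost $T$ is the number of evaluations, with $T=\infty$ if it never stops. A point $z$ is *$\varepsilon$-optimal* if $F(z)<\min F+\varepsilon$. A method is *$(\varepsilon,\delta)$-correct* on a class of problems if, on each of them, it returns a point that is not $\varepsilon$-optimal with probability at most $\delta$.

This model contains the sample average approximation and the variable sample direct search of Hao, Zhang and Dong [13], with independent or cumulative samples. Those authors evaluate all candidates of an iteration on one sample and prove convergence. They close by asking which scheme saves the most effort and how the samples should be allocated.

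We answer this question for global accuracy, with effort measured in evaluations. The comparison is with all methods and is made objective by objective.

* Theorem 1 treats arbitrary variance bounds on finite differences. As $\delta\to0$, an optimal design over these differences is within an explicit factor of the best method under the least favourable noise. In general this needs a margin on the objective and a factor of 5 in $\varepsilon$. For finite selection with a unique $\varepsilon$-optimal point and sub-Gaussian pairwise differences, neither is needed and the factor is 2.
* Theorem 2 treats smoothness of order $s\le2$ on a box, which includes the assumptions of [13]. Under a margin condition, it gives the cost up to logarithms for each noise law separately.
* Proposition 2 shows that packing numbers cannot determine the cost up to a constant.

Section 2 reviews earlier work. Section 3 describes the algorithms, and Section 4 states the theorems. Section 5 compares sampling schemes on examples. All proofs are in the appendix.

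## 2. Literature review

One line of research controls sample sizes inside a search method [15, 13]. Recent work gives worst-case complexity bounds for trust-region methods with common random numbers [7]. Worst-case lower bounds are known for convex problems [6] and, with arbitrary reuse of scenarios, for stationary points [21]. These results do not give the cost of globally minimizing a particular objective.

A second line gives such instance-wise costs for exact evaluations [1] or independent noise [4, 20, 22]. The gain from sharing scenarios across scales is known from multilevel Monte Carlo, where Heinrich and Sindambiwe [14] found worst-case rates for approximating a parametric integral. Our second algorithm combines their idea with successive elimination.

A third line concerns selection among finitely many correlated systems. Nelson and Matejcik [18] give procedures that exploit common random numbers. Fu et al. [10] study budget allocation under correlation. Saad et al. [19] bound the cost in terms of gaps and variances of differences.

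Our design problem is the one of Chernoff [2] and Garivier and Kaufmann [11], in the linear form used in [9]. In those works all observations have independent noise. That theory does not supply a lower bound here. Finite differences on one scenario are linearly dependent, so their noises cannot be made independent, and a method may use old values to cancel noise in new ones.

The main new step is to give the noise a covariance proportional to the second moment of the least favourable mixture of alternative objectives. Every evaluation then carries a bounded amount of information, however it is chosen. The search for a worst noise is in the spirit of jamming games [5]. The upper bound follows the explore-then-verify pattern of Karnin [16] and uses an inequality of Delyon [3].

## 3. Algorithm

### 3.1. Stencils and designs

A *stencil* is a linear functional $a(h)=\sum_jc_jh(x_j)$ involving at most $m$ points. To *observe* $a$ is to compute $a(f(\cdot,\xi))$ on a new scenario, which costs at most $m$ evaluations.

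The inputs are a family $\mathcal A$ of stencils and a class $\mathcal F\subset C(X)$ of possible objectives. Stencils are scaled so that observations have variance at most one. For example, the bound $\operatorname{var}(f(x,\xi)-f(y,\xi))\le\sigma_{xy}^2$ corresponds to the stencil $(h(x)-h(y))/\sigma_{xy}$. Put

$$b=\sup\{|a(G-G')|:\ a\in\mathcal A,\ G,G'\in\mathcal F\}.$$

A *design* $w$ assigns nonnegative weights to finitely many stencils. Write $|w|=\sum_aw_a$ and $\|h\|_w^2=\sum_aw_a\,a(h)^2$. The objectives for which $z$ is a wrong answer form the set

$$\mathcal B(z,\varepsilon)=\{G\in\mathcal F:\ G(z)\ge\min G+\varepsilon\}.$$

The least mass that separates $F$ from all of them is

$$V(F,z,\varepsilon)=\inf\{|w|:\ \|G-F\|_w\ge1\ \text{ for all }G\in\mathcal B(z,\varepsilon)\}.\tag{2}$$

After squaring, the constraints are linear in $w$.

### 3.2. Sampling scheme

Fix a dense sequence in $\mathcal F$. Fix also a sequence $a_1,a_2,\dots$ that is dense in $\mathcal A$ for uniform convergence on $\mathcal F$. Both exist when $\mathcal F$ is compact.

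**Algorithm 1. (Design and verify)**

For each round $\nu=1,2,\dots$, set

$$\ell=\log\frac{2^\nu}{\delta},\quad k=\lceil25+2b^2+\ell^{1/10}\rceil,\quad \theta=1-\frac4{\sqrt k},\quad c_k=1+\frac1k+\frac{(b+4/k)^2}3,\quad n=\frac{2c_k\ell}{\theta^2}.$$

In this round $a$ ranges over $a_1,\dots,a_k$. If a step cannot be carried out, go to the next round.

* **Step 1.** Observe each $a$ exactly $k^8$ times, and let $y_a$ be the average. Take the first $\hat F$ in the dense sequence with $|a(\hat F)-y_a|\le1/k$ for all $a$.
* **Step 2.** Consider the pairs $(z,w)$ with $|w|\le k$ and $\|G-\hat F\|_w\ge1$ for all $G\in\mathcal B(z,\varepsilon)$. Choose one whose mass is within $1/k$ of the infimum.
* **Step 3.** Observe each $a$ another $n_a=\lceil nw_a\rceil+k^8$ times. Subtract $a(\hat F)$ from each observation and clip the result to $[-k^2,k^2]$.
* **Step 4.** Return $z$ if, for every $a$, these residuals have average in $[-3/k,3/k]$ and average square at most $1+3/k$.

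The *sub-Gaussian variant* omits the clipping and the test on squares, and uses $c_k=1$.

### 3.3. A multilevel scheme on a box

Let $X=[0,1]^p$, $s\in(0,2]$ and $\bar s=\min\{s,1\}$. The family $\mathcal A_s$ consists of the stencils

$$h(x),\qquad\frac{h(x)-h(y)}{\|x-y\|^{\bar s}},\qquad\text{and, if }s>1,\quad\frac{h(x+d)-2h(x)+h(x-d)}{\|d\|^s},$$

with all points in $X$. Let $\|h\|_{(s)}=\sup_{a\in\mathcal A_s}|a(h)|$ and $\mathcal F_s=\{h:\|h\|_{(s)}\le1\}$. Here $m\le3$ and $b=2$.

Let $P_j$ denote multilinear interpolation on the dyadic cubes of side $2^{-j}$. In one variable, $(P_{j+1}-P_j)h$ equals $-\frac12$ times a hat function times a second difference. Telescoping over the coordinates gives

$$(P_{j+1}-P_j)h(x)=\sum_a\alpha_a(x)\,a(h),\qquad\sum_a|\alpha_a(x)|\le p\,2^{-js}.\tag{3}$$

The stencils in (3) use only the $3^p$ nodes of level $j+1$ in a level-$j$ cube containing $x$.

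**Algorithm 2. (Multilevel elimination)**

Start with $\gamma=2$ and a finite $(\varepsilon/4)^{1/\bar s}$-net $S$ of $X$. Repeat the following while $\gamma\ge\varepsilon$ and $|S|>1$, and then return any point of $S$.

* **Step 1.** Pick $z\in S$ and let $D=\operatorname{diam}S$. Let $i\ge0$ be the least integer with $2^{-i}\le D$. Let $L$ be the least integer with $p2^{-Ls}/(1-2^{-s})\le\gamma/32$.
* **Step 2.** Estimate $F(v)-F(z)$ to accuracy $\gamma/64$ at each vertex $v$ of the level-$i$ cubes that meet $S$.
* **Step 3.** For $i\le j<L$, estimate $a(F)$ to accuracy $\gamma2^{js}/(64pL)$ for each stencil in (3) of each level-$j$ cube that meets $S$.
* **Step 4.** For $x\in S$, insert these estimates into
$$P_iF(x)-F(z)+\sum_{i\le j<L}(P_{j+1}-P_j)F(x).\tag{4}$$
Keep the points whose result is within $\gamma/8$ of the smallest, and halve $\gamma$.

Each estimate is a median of means with failure probability $\delta'=\delta\varepsilon^{C_0}$, where $C_0$ is a large constant depending on $p$ and $s$.

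## 4. Convergence analysis

**Assumption 1.** The class $\mathcal F$ is convex and compact in the supremum norm, and $b<\infty$.

**Assumption 2.** $F\in\mathcal F$, and $\operatorname{var}a(f(\cdot,\xi))\le1$ for every $a\in\mathcal A$.

A problem satisfying Assumption 2 is called *admissible*. Correctness refers to all admissible problems unless stated otherwise. An admissible problem is *sub-Gaussian* if $\mathbb E\exp(\lambda\,a(f(\cdot,\xi)-F))\le e^{\lambda^2/2}$ for all $a$ and $\lambda$. We write $\mathrm{kl}(\alpha,\beta)$ for the Kullback–Leibler divergence between Bernoulli laws.

The first result constructs a noise against which reuse of scenarios brings no advantage.

**Proposition 1.** *Let $F\in\mathcal F$ and $h_1,\dots,h_J\in C(X)$. Let $\pi$ be a positive probability vector and $v>0$, with $v\sum_j\pi_ja(h_j)^2\le1$ for all $a\in\mathcal A$. Then*

$$f(x,\xi)=F(x)+\sum_{j=1}^J\sqrt{v\pi_j}\;\xi^{(j)}h_j(x),\qquad\xi\sim N(0,I_J),\tag{5}$$

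*is admissible. For any method with $\mathbb ET<\infty$ on this problem, the divergence from the law of its record under $f$ to that under $f+th_j$ equals $t^2K_j$, where*

$$\sum_j\pi_jK_j\le\frac{\mathbb ET}{2v}.$$

Applying this to a dual solution of (2) gives the lower bounds in the main theorem.

**Theorem 1.** *Let Assumption 1 hold. Let $F\in\mathcal F$ have a minimizer $x^*$, and suppose $V=V(F,x^*,\varepsilon)<\infty$.*

*(i) Algorithm 1 is $(\varepsilon,\delta)$-correct. On every admissible problem with objective $F$,*

$$\limsup_{\delta\to0}\frac{\mathbb ET}{\log(1/\delta)}\le2m\Big(1+\frac{b^2}3\Big)V.$$

*On the class of sub-Gaussian problems, the sub-Gaussian variant is correct and satisfies this bound with $2mV$ on the right.*

*(ii) Suppose $\mathcal F=-\mathcal F$ and $2F\in\mathcal F$. There is an admissible Gaussian problem with objective $F$ on which, for all $\delta<1/4$, every $(\varepsilon/5,\delta)$-correct method satisfies*

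$$\mathbb ET\ge V\log\frac1{4\delta}.$$

*(iii) Suppose instead that $X$ is finite and $x^*$ is the only $\varepsilon$-optimal point. There is an admissible Gaussian problem with objective $F$ on which, for all $\delta<1/2$, every $(\varepsilon,\delta)$-correct method satisfies*

$$\mathbb ET\ge2V\,\mathrm{kl}(1-\delta,\delta).$$

*Parts (ii) and (iii) require correctness only on admissible Gaussian problems.*

Since $\mathrm{kl}(1-\delta,\delta)\sim\log(1/\delta)$, parts (i) and (iii) differ by the factor $m$ in the sub-Gaussian case. For $(\mathcal A_2,\mathcal F_2)$, parts (i) and (ii) differ by the factor 14, whatever $p$ and $F$ are. The lower bounds allow a method to keep every scenario and revisit it anywhere.

Theorem 1 is asymptotic in $\delta$ on one side and uses a least favourable noise on the other. On a box, both restrictions can be removed at the price of logarithms.

Let $X_\gamma=\{x:F(x)\le\min F+\gamma\}$ and $D_\gamma=\operatorname{diam}X_\gamma$. Let $N(S,r)$ be the largest number of points of $S$ at mutual distance at least $r$. Define

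$$U(F,\varepsilon)=\sup_{\varepsilon\le\gamma\le2}\ \frac1{\gamma^2}\max\Big\{D_\gamma^{2\bar s},\ \sup_{\gamma^{1/s}\le r\le D_\gamma}r^{2s}N(X_\gamma,r)\Big\},\tag{6}$$

where an empty supremum is zero.

**Theorem 2.** *Let $X=[0,1]^p$, $\mathcal A=\mathcal A_s$, $\mathcal F=\mathcal F_s$, $\varepsilon\le1/2$ and $\delta\le1/8$. Write $U=U(F,\varepsilon)$. There are $c,C>0$, depending only on $p$ and $s$, such that the following hold.*

*(i) Algorithm 2 is $(\varepsilon,\delta)$-correct, and on every admissible problem*

$$\mathbb ET\le C(1+U)\log^4\frac1\varepsilon\,\log\frac1{\varepsilon\delta}.$$

*(ii) Suppose $2F\in\mathcal F_s$ and $U\ge C$. On every problem with objective $F$ and all stencil variances at most $1/2$, every $(\varepsilon,\delta)$-correct method satisfies*

$$\mathbb ET\ge c\,U\log\frac1\delta.\tag{7}$$

*(iii) Under the same conditions on $F$, there is a problem with objective $F$ and $f(\cdot,\xi)\in\mathcal F_s$ almost surely on which (7) holds even for methods that are correct only under this pathwise bound.*

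The assumptions of [13] fall under the case $s=2$. An $M$-Lipschitz sample gradient bounds the second-difference stencils by $M$. It also gives

$$|\partial_if(x,\xi)|\le2|f(x\pm e_i/2,\xi)-f(x,\xi)|+M/4.$$

Hence a bound on $\operatorname{var}f(x,\xi)$ and a bound on $|F|$ over the box control all other stencils in mean square. Dividing $f$ by a constant that depends on these bounds and on $p$ makes the problem admissible.

## 5. Comparative analysis

### 5.1. Finite candidate sets

Let $X$ be finite, with stencils $(h(x)-h(y))/\sigma_{xy}$. Take $\mathcal F=\{G:|G|\le A\}$, and suppose $|F|\le A/3$ and $\varepsilon\le A/3$.

View a design as an electrical network with conductances $w_{xy}/\sigma_{xy}^2$ and effective resistances $R_w$. By Dirichlet's principle, the least value of $\|h\|_w^2$ subject to $h(x^*)-h(x)\ge t$ is $t^2/R_w(x^*,x)$. It is attained by a function with $|h|\le t/2$. For $t=F(x)-F(x^*)+\varepsilon$ this keeps $F+h$ in $\mathcal F$. Therefore

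$$V=\inf\{|w|:\ R_w(x^*,x)\le(F(x)-F(x^*)+\varepsilon)^2\ \text{ for all }x\},$$

a resistance design problem of the kind studied in [12].

Suppose the noise is sub-Gaussian and $x^*$ is the only $\varepsilon$-optimal point. Then the best coefficient of $\log(1/\delta)$ that can be guaranteed at $F$ lies between $2V$ and $4V$. The upper value is reached by evaluating each scenario at two candidates only. A candidate is compared with the best one through all paths of the network.

### 5.2. Smooth problems

Let $s=2$ and $2F\in\mathcal F_2$. Suppose $F(x)-\min F$ is of the order of $\operatorname{dist}(x,\mathcal M)^2$, where $\mathcal M$ is the set of minimizers. Formula (6) gives Table 1.

**Table 1.** Optimal cost at fixed confidence, up to logarithms and constants depending on $F$.

| Set of minimizers $\mathcal M$ | Evaluations |
|---|---|
| One point | $\varepsilon^{-1}$ |
| Finitely many points, at least two | $\varepsilon^{-2}$ |
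| Compact smooth manifold of dimension $d\ge1$ | $\varepsilon^{-\max\{2,\,d/2\}}$ |

In the last case there are of order $\varepsilon^{-d/2}$ disjoint places where a bump of depth $2\varepsilon$ could hide (see Appendix A.5). A method with exact values must visit them, so it needs of order $\varepsilon^{-d/2}$ evaluations. Suppose instead that the noise is additive Gaussian and each scenario may be used once. An evaluation then yields divergence $O(\varepsilon^2)$ about one bump, so of order $\varepsilon^{-2-d/2}$ evaluations are needed.

Common random numbers thus replace the product of the search cost and the Monte Carlo cost by their maximum. For $d\ge4$, noise costs only logarithmic factors.

### 5.3. The critical dimension

Let $X_1=[0,1]^2$. Let $X_2=\{1,2,3,4\}^{\mathbb N}$, where two sequences with a longest common prefix of length $j$ are at distance $2^{-j}$. Both spaces have packing numbers of order $r^{-2}$. On each, use the stencils $h(x)$ and $(h(x)-h(y))/\operatorname{dist}(x,y)$, and let $\mathcal F$ consist of the functions with $|a(h)|\le1$ for all stencils.

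**Proposition 2.** *There are absolute constants $c,C>0$ such that, for $\varepsilon\le1/2$,*

* *on $X_1$, $V(F,x^*,\varepsilon)\le C\varepsilon^{-2}\log(1/\varepsilon)$ for every $F\in\mathcal F$ and every minimizer $x^*$;*
* *on $X_2$, $V(0,z,\varepsilon)\ge c\,\varepsilon^{-2}\log^2(1/\varepsilon)$ for every $z$.*

By Theorem 1, the optimal coefficients of $\log(1/\delta)$ at $F=0$, under the least favourable noise, differ between the two spaces by an unbounded factor. The orders of the packing numbers therefore cannot replace (2).

## 6. Conclusion

Under the conditions of Theorem 1, the cost of global optimization with common random numbers at high confidence is governed by one convex design problem. Fresh scenarios placed on small stencils are within a constant factor of any scheme with reuse, under the least favourable noise. On a box, Theorem 2 extends this to each noise law with a margin, up to logarithms.

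We have counted evaluations only. Cumulative sampling can still reduce the number of distinct scenarios, and the work of solving (2) is not included. The exact order of the cost at fixed $\delta$ remains open.

## Appendix A. Proofs

We use the following form of data processing, as in [11]. If an event determined by the stopped record has probability at least $\alpha$ under one problem and at most $\delta\le\alpha$ under another, the divergence is at least $\mathrm{kl}(\alpha,\delta)$. Note that $\mathrm{kl}(1/2,\delta)\ge\frac12\log\frac1{4\delta}$. In all lower bounds we may assume $\mathbb ET<\infty$.

### A.1. Proof of Proposition 1

The variance of $a(f(\cdot,\xi))$ is $v\sum_j\pi_ja(h_j)^2\le1$, so (5) is admissible. Adding $th_j$ to $f$ is the same as shifting the mean of $\xi$ to $\mu=te_j/\sqrt{v\pi_j}$.

An evaluation at $x$ on scenario $i$ reveals $\langle g(x),\xi_i\rangle$, where $g(x)=(\sqrt{v\pi_j}\,h_j(x))_j$. At step $\tau$, project $g(x_\tau)$ onto the orthogonal complement of the vectors already used on scenario $i_\tau$. Let $q_\tau$ be the normalized projection, or zero if the projection vanishes. This vector is determined before the observation.

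If $q_\tau=0$, the observation is a function of the past. Otherwise it is equivalent to $\langle q_\tau,\xi_{i_\tau}\rangle$. By induction on $\tau$, the unobserved orthogonal components of the scenarios remain independent Gaussians given the past. So this variable has conditional law $N(0,1)$ under $f$ and $N(\langle q_\tau,\mu\rangle,1)$ under $f+th_j$.

The log-likelihood ratio of the record is therefore

$$\sum_{\tau\le T}\Big(\tfrac12\langle q_\tau,\mu\rangle^2-\langle q_\tau,\mu\rangle\langle q_\tau,\xi_{i_\tau}\rangle\Big).$$

Under $f$, the second terms are martingale differences with bounded conditional variance. Since $\mathbb ET<\infty$, their stopped sum has mean zero. The divergence is thus $t^2K_j$ with

$$K_j=\frac1{2v\pi_j}\,\mathbb E\sum_{\tau\le T}\langle q_\tau,e_j\rangle^2.$$

Multiply by $\pi_j$, sum over $j$, and use $\|q_\tau\|\le1$. ∎

### A.2. Proof of Theorem 1(i)

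*Correctness.* Condition on everything before Step 3 of a round, and suppose $z$ is wrong for the true objective $F$. Then $F\in\mathcal B(z,\varepsilon)$, so $\|F-\hat F\|_w\ge1$.

Let $Z_{a,i}$ be the clipped residuals, $\bar Z_a$ their average, and $\mu_a$ their mean. Clipping is 1-Lipschitz, so their variance is at most one. The unclipped residual has second moment at most $1+b^2$, so

$$|\mu_a-a(F-\hat F)|\le\frac{1+b^2}{k^2}\le\frac1{2k}.\tag{8}$$

Use the $w$-weighted inner product on vectors indexed by stencils. Since $|w|\le k$, (8) gives $\|\mu\|_w\ge1-k^{-1/2}$. Put

$$u=\frac{\mu}{\|\mu\|_w},\qquad\lambda=\frac{\theta}{c_k},\qquad\lambda_a=\frac{\lambda nw_au_a}{n_a},\qquad W_{a,i}=\lambda_a(\mu_a-Z_{a,i}).$$

Because $n_a\ge nw_a$, we have $\sum_an_a\lambda_a^2\le\lambda^2n$.

For all real $t$, $e^{t-t^2/6}\le1+t+t^2/3$ [3]. Indeed, the logarithm of the right side minus that of the left vanishes at zero and has derivative $t^3/(9+9t+3t^2)$. The $W_{a,i}$ are independent and centred, so

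$$\mathbb E\exp\Big(\sum W_{a,i}-\tfrac16\sum W_{a,i}^2\Big)\le e^{\lambda^2n/3}.\tag{9}$$

If Step 4 accepts, then $\|\bar Z\|_w\le3k^{-1/2}$, and hence

$$\sum W_{a,i}=\lambda n\langle u,\mu-\bar Z\rangle_w\ge\lambda n\theta.$$

Also $|\mu_a|\le b+1/k$. On acceptance, the average of $(Z_{a,i}-\mu_a)^2$ is therefore at most $1+3/k+(b+4/k)^2=3c_k-2$. Thus $\sum W_{a,i}^2\le\lambda^2n(3c_k-2)$. By (9) and Markov's inequality, acceptance has probability at most

$$\exp\big(-\lambda n\theta+\lambda^2nc_k/2\big)=e^{-\ell}=\delta2^{-\nu}.$$

Summing over the rounds proves correctness.

In the sub-Gaussian variant, $\mu_a=a(F-\hat F)$ and $\mathbb E\exp(\sum W_{a,i})\le e^{\lambda^2n/2}$. The same bound follows with $c_k=1$.

*Cost.* Fix $v>V$. Take a feasible design for (2) of mass below $v$. Replace its stencils by nearby terms of the sequence $(a_i)$ and scale it up slightly. This gives a design $w^*$ on finitely many $a_i$ and a number $\eta>0$ with $|w^*|<v$ and $\|G-F\|_{w^*}\ge1+\eta$ on $\mathcal B(x^*,\varepsilon)$.

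Call a round good if $|y_a-a(F)|\le1/(2k)$ for all $a$. By Chebyshev's inequality, this fails with probability at most $4k^{-5}$. In a good round $\hat F$ exists and $|a(\hat F-F)|\le3/(2k)$. For large $k$, the pair $(x^*,w^*)$ is then eligible in Step 2, so the chosen design has $|w|\le v+1/k$.

In a good round, (8) gives $|\mu_a|\le2/k$. Moreover $\mathbb EZ_{a,i}^2\le1+1/k$ and $\operatorname{var}(Z_{a,i}^2)\le2k^4$. Since $n_a\ge k^8$, Chebyshev's inequality and a union bound show that Step 4 rejects with probability $O(1/k)$. The sub-Gaussian variant needs only the bound on the means.

A round costs at most $m(2k^9+k+n|w|)$, where $|w|\le k$ always and $k^9=o(\ell)$. As $\ell\to\infty$, its expected cost is thus at most $(2m(1+b^2/3)v+o(1))\ell$, and it ends the run with probability $1-o(1)$.

The rounds are independent, and the value of $\ell$ in round $\nu$ is at most $\nu\log(2/\delta)$. All rounds after the first therefore contribute $o(\log(1/\delta))$ to $\mathbb ET$. Let $v\downarrow V$. With $c_k=1$, the same argument gives $2mV$. ∎

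### A.3. Proof of Theorem 1(ii) and (iii)

We may assume $V>0$. Then $\mathcal B=\mathcal B(x^*,\varepsilon)$ is nonempty and compact, and by homogeneity

$$\frac1V=\sup_{|w|=1}\ \min_{G\in\mathcal B}\|G-F\|_w^2.$$

Fan's minimax theorem [8] allows one to exchange the minimum over a compact convex set with the supremum over a convex set, for a payoff that is affine in each argument and continuous in the minimizing one. Apply it to $\int\|G-F\|_w^2\,\Pi(dG)$, where $\Pi$ ranges over the probability measures on $\mathcal B$ with the weak topology. We obtain $\Pi$ with

$$\int a(G-F)^2\,\Pi(dG)\le1/V\qquad\text{for all }a\in\mathcal A.\tag{10}$$

We next pass to finite support. Put $\varepsilon'=4\varepsilon/5$ for (ii) and $\varepsilon'=\varepsilon$ for (iii). Finitely many of the closed convex sets

$$\mathcal C_x=\{G\in\mathcal F:\ G(x^*)-G(x)\ge\varepsilon'\}$$

cover $\mathcal B$. For (iii) this holds because $X$ is finite. For (ii), the sets defined with strict inequality form an open cover of the compact set $\mathcal B$.

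Partition $\mathcal B$ into finitely many Borel pieces, the $j$th contained in some $\mathcal C_{x_j}$, and discard the null pieces. Let $\pi_j$ be the mass of the $j$th piece and $G_j\in\mathcal C_{x_j}$ its barycentre. Put $h_j=G_j-F$. By Jensen's inequality and (10), $V\sum_j\pi_ja(h_j)^2\le1$ for all $a$. We use problem (5) with $v=V$.

For (iii), the method returns $x^*$ with probability at least $1-\delta$ under $f$. The problem $f+h_j$ is admissible and $x^*$ is wrong for it. Hence $K_j\ge\mathrm{kl}(1-\delta,\delta)$ for every $j$, and Proposition 1 gives the claim.

For (ii), put $\varepsilon_0=\varepsilon/5$ and

$$G_j^-=F-\tfrac13h_j=\tfrac23(2F)+\tfrac13(-G_j)\in\mathcal F.$$

No point is $\varepsilon_0$-optimal for both $G_j$ and $G_j^-$. Indeed, if $z$ is $\varepsilon_0$-optimal for $G_j$, then

$$G_j(z)<G_j(x_j)+\varepsilon_0\le G_j(x^*)-3\varepsilon_0.$$

Since $F(z)\ge F(x^*)$, it follows that $h_j(x^*)-h_j(z)>3\varepsilon_0$. Therefore $G_j^-(z)-G_j^-(x^*)>\varepsilon_0$.

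So for one of $t=1$ and $t=-1/3$, the output under $f$ is wrong for $F+th_j$ with probability at least $1/2$. Thus $K_j\ge t^2K_j\ge\frac12\log\frac1{4\delta}$ for every $j$. Proposition 1 completes the proof. ∎

### A.4. Proof of Theorem 2(i)

If the variance is at most one, a median of means has accuracy $t$ with probability $1-\delta'$ after $\lceil4/t^2\rceil\lceil8\log(1/\delta')\rceil$ observations [17].

In any run there are $O(\log(1/\varepsilon))$ stages, and $L=O(\log(1/\varepsilon))$. Hence, for some $C_1=C_1(p,s)$, a run makes at most $\varepsilon^{-C_1}$ estimates and at most $\varepsilon^{-C_1}\log(1/\delta')$ evaluations. Take $C_0=2C_1$. Then some estimate fails with probability at most $\delta\varepsilon^{C_1}$, and this event contributes at most $\log(1/\delta')$ to $\mathbb ET$. Assume from now on that no estimate fails.

By (3) and the continuity of $F$, expression (4) is within $\gamma/32$ of $F(x)-F(z)$. Steps 2 and 3 each add an error of at most $\gamma/64$. The total error is at most $\gamma/16$.

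The best point of the initial net is within $\varepsilon/4$ of the optimal value, and it always survives. Every survivor is therefore within $\gamma/4+\varepsilon/4\le\gamma/2$ of the optimal value. By induction $S\subset X_\gamma$ at the start of each stage, and the output is $\varepsilon$-optimal.

We now count the evaluations in one stage, omitting the factor $\log(1/\delta')$. Since $2^{-i}\ge D/(2\sqrt p)$, Step 2 involves $O(1)$ vertices. They lie within $(1+\sqrt p)D$ of $z$, so this step costs $O(1+D^{2\bar s}/\gamma^2)=O(1+U)$.

At level $j$ of Step 3, put $r=2^{-j}$, so that $c\gamma^{1/s}\le r\le D_\gamma$. There are $O(N(X_\gamma,r))$ stencils, and their total cost is

$$O\big(L^2r^{2s}N(X_\gamma,r)/\gamma^2\big).$$

If $r\ge\gamma^{1/s}$, this is $O(L^2U)$. Otherwise $r^{2s}\le\gamma^2$ and $N(X_\gamma,r)\le CN(X_\gamma,\gamma^{1/s})\le C\max\{1,U\}$. A stage therefore costs $O(L^3(1+U))$. Summing over the stages gives the bound. ∎

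### A.5. Proof of Theorem 2(ii) and (iii)

*Perturbations.* Choose a term in (6) that is at least $U/2$. If $s\le1$ and $U$ is large, the diameter term is at most the packing term with $r=D_\gamma$. Two cases remain.

*Case 1: a packing term.* Take $N=N(X_\gamma,r)\ge2$ points $x_i\in X_\gamma$ at mutual distance at least $r$. Fix a smooth $\varphi:\mathbb R^p\to[0,1]$ with $\varphi(0)=1$, supported in the ball of radius $1/3$. Put

$$h_i(x)=-2\gamma\,\varphi\big((x-x_i)/r\big).$$

The supports are disjoint. Any signed sum of the $h_i$ has derivatives of order $l=0,1,2$ bounded by $C\gamma r^{-l}$. Since $r\le\sqrt p$, each $h_i$ and each signed sum has $\|\cdot\|_{(s)}$-norm at most $\beta:=C_2\gamma/r^s$.

We may assume $\beta\le1/4$. Otherwise $\gamma\le r^s<4C_2\gamma$, so $N\ge cU$. Enlarging $r$ by a bounded factor then makes $\beta=1/4$ and changes $N$ by a bounded factor, which leaves $N\ge2$ when $U$ is large. In either event $N/\beta^2\ge cU$.

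Every point outside the support of $h_i$ is wrong for $F+h_i$. On any problem with objective $F$, at most one support contains the output with probability above $1/2$. So for at least $N/2$ indices $i$, the output is wrong for $F+h_i$ with probability at least $1/2$.

*Case 2: the diameter term, with $s>1$.* Take $x_1,x_2\in X_\gamma$ at distance $D_\gamma$, and put

$$h(x)=\frac{4\gamma}{D_\gamma^2}\Big\langle x-\frac{x_1+x_2}2,\ x_2-x_1\Big\rangle.$$

Then $\|h\|_{(s)}\le\beta:=4\sqrt p\,\gamma/D_\gamma$. We have $\beta^{-2}\ge cU$, so $\beta\le1/4$ when $U$ is large. Points with $h\ge0$ are wrong for $F+h$, and points with $h\le0$ are wrong for $F-h$. For one of the two signs, the output is wrong with probability at least $1/2$.

In both cases it now suffices to prove the following. Let $h$ be one of these perturbations for which the event $E$, that the output is wrong for $F+h$, has probability at least $1/2$. Let $n_h$ count the scenarios evaluated at some point where $h\neq0$. Then

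$$\mathbb En_h\ge\frac1{8\beta^2}\log\frac1{4\delta}.\tag{11}$$

Summing (11) over the disjoint supports gives (7), because $\delta\le1/8$.

*Proof of (11) for (ii).* Let $q=2\beta^2$. Attach an independent Bernoulli($q$) variable $Z$ to each scenario, and consider $f+Zh/q$. Its objective is $F+h\in\mathcal F_s$. Its stencil variances are at most $1/2+\beta^2/q=1$, so it is admissible.

Run the method on both problems with the same scenarios and internal randomness. Given the original run, the two runs coincide with probability at least $(1-q)^{n_h}$. Correctness and Jensen's inequality, applied conditionally on $E$, give

$$\delta\ge\mathbb E\big[\mathbf 1_E(1-q)^{n_h}\big]\ge\tfrac12(1-q)^{2\mathbb En_h}.$$

Since $-\log(1-q)\le2q$, this implies (11).

*Proof of (11) for (iii).* Take $f=F+(2\beta)^{-1}\sum_iZ_ih_i$ with independent fair signs $Z_i$. In Case 2 the sum has one term. Then $f(\cdot,\xi)\in\mathcal F_s$ always.

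Changing the mean of $Z_i$ to $\pm2\beta$ changes the objective to $F\pm h_i$ and preserves the pathwise bound. Enlarge the record by all the other signs, and by the sign $Z_i$ of a scenario when that scenario is first evaluated where $h_i\ne0$. The divergence between the enlarged records is

$$\mathbb En_{h_i}\cdot\mathrm{kl}\big(\tfrac12,\tfrac12+\beta\big)\le4\beta^2\,\mathbb En_{h_i}.$$

It is at least $\frac12\log\frac1{4\delta}$, which gives (11). ∎

### A.6. Proof of Proposition 2

*The square.* Let $G\in\mathcal B(x^*,\varepsilon)$. The function $h=G-F$ is 2-Lipschitz, and $h(x^*)-h(x)\ge\varepsilon$ for some $x$. On the grid of mesh $1/n$ with $n=\lceil8/\varepsilon\rceil$, two nodes therefore have values of $h$ that differ by at least $\varepsilon/2$.

The normalized cosine eigenvectors of the grid Laplacian have entries $O(1/n)$ and eigenvalues at least $c(i^2+j^2)/n^2$, for $0\le i,j\le n$. So all effective resistances of the unit grid are at most

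$$C\sum_{(i,j)\ne0}(i^2+j^2)^{-1}=O(\log n).$$

It follows that $\sum_{\text{edges}}(h(u)-h(v))^2\ge c\varepsilon^2/\log n$. Each edge stencil equals $n(h(u)-h(v))$. Giving each of the $O(n^2)$ edges the weight $\log n/(c\varepsilon^2n^2)$ yields a feasible design of the claimed mass.

*The sequence space.* Put $J=\lfloor\log_2(1/\varepsilon)\rfloor$. Draw $x$ uniformly among the sequences whose first symbol differs from that of $z$. Let $\Lambda_y$ be the length of the common prefix of $x$ and $y$, and set

$$h_x(y)=-\frac\varepsilon J\min\{\Lambda_y,J\}.$$

This function takes values in $[-\varepsilon,0]$ and depends only on the first $J$ symbols. Since $\varepsilon\le2^{-J}$, it belongs to $\mathcal F$. Also $h_x(z)=0$ and $h_x(x)=-\varepsilon$, so $h_x\in\mathcal B(z,\varepsilon)$.

If $y$ and $y'$ are at distance $2^{-j}$, then $\min\{\Lambda_y,j\}=\min\{\Lambda_{y'},j\}$. Hence

$$|h_x(y)-h_x(y')|\le\frac\varepsilon J\big[(\Lambda_y-j)_++(\Lambda_{y'}-j)_+\big].$$

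We have $P(\Lambda_y\ge i)\le\frac43\,4^{-i}$, so $\mathbb E(\Lambda_y-j)_+^2\le C4^{-j}$. Thus $\mathbb E\,a(h_x)^2\le C\varepsilon^2/J^2$ for every difference stencil. The case $j=0$ of the same moment bound covers the one-point stencils. Every feasible design therefore satisfies

$$1\le\mathbb E\|h_x\|_w^2\le C|w|\varepsilon^2/J^2.$$ ∎
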